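# Undertrained Students Can Beat Their Diffusion Teachers: Exact Thresholds for Operator Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

In the operator-merging model of Gao and Li, a distilled diffusion sampler has two errors. The DDIM teacher shrinks the data covariance, and a student trained for finite time falls short of the teacher. We ask whether the second error can cancel the first in all coordinates at once. For Gaussian data and the cosine schedule, we find a closed-form phase boundary for sequential BOOT. On one side, suitable training times make the student sample the data exactly. On the other, every choice leaves an error of order at least $1/T$, where $T$ is the number of teacher steps. For arbitrary merge plans we find a second threshold, at variance $\sqrt5-2$. In the variance-exploding scaling, explicit data-independent training times give error $e^{-\Theta(\sqrt T)}$, although no $T$-step DDIM teacher improves on order $1/T$. For Gaussian mixtures with a shared covariance in dimension $d$, the same construction needs $O(\log^2 d)$ steps where the teacher needs $\Omega(\sqrt d)$.

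## 1. Introduction

Trajectory distillation compresses the many steps of a diffusion sampler into one. Gao and Li [1] model it as a sequence of merges of denoising operators. For Gaussian data they identify two errors. Discretization makes the teacher's output variance too small, and finite training leaves each merged operator between its initialization and its target. They then rank merge plans by their distance to a surrogate of the teacher.

For variances below one, these two errors have opposite signs. This suggests measuring the student against the data and treating the training time of each merge as a design variable. **Can the student's optimization error cancel the teacher's discretization error?**

For a single variance, the intermediate value theorem gives an answer. The difficulty is that a training time is one number shared by all coordinates, while the teacher's bias depends on the variance. We show that the resulting problem is one of Nevanlinna–Pick interpolation, and we solve it explicitly. Table 1 summarizes the results.

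**Table 1.** Wasserstein error to Gaussian data. VP denotes the variance-preserving scaling of [1], and VE the variance-exploding scaling.

| Sampler | Setting | Error |
|---|---|---|
| Teacher | Any schedule | $\Omega(1/T)$ |
| BOOT, tuned times | VP, cosine | $0$ if $\Xi<\pi/2$; $\Omega(1/T)$ if $\Xi>\pi/2$ |
| Best plan, tuned times | VP, cosine | $0$ for spectra in $[b/4,b]$ with $b<\sqrt5-2$; $\Omega(1/T)$ if two distinct variances are at least $\sqrt5-2$ |
| BOOT, data-independent times | VE, explicit schedule | $e^{-\Theta(\sqrt T)}$ in the worst case over variances in $[0,1]$ |

Our contributions are the following.

- **An exact phase boundary for sequential BOOT.** If $y_i<1$ are the distinct standard deviations of the data, the deciding quantity is $\Xi=\sum_i\arctan y_i+\arctan\tanh\sum_i\operatorname{artanh}y_i$ (Theorem 5.1).
- **The optimal gain without knowledge of the data.** One set of training times multiplies the teacher's leading error at variance $\lambda$ by $O(e^{-\omega/\sqrt\lambda})$. The constant $\omega=1.875\ldots$ is optimal for BOOT (Theorem 5.2).
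- **A threshold for arbitrary plans.** Combining sequential consistency with BOOT gives exact sampling for spectra on which BOOT alone fails. An obstruction valid for every plan locates the threshold at $\sqrt5-2$ (Theorem 5.3).
- **Root-exponential accuracy from a first-order teacher.** In the VE scaling, undertrained BOOT converges at the rate of best rational approximation, up to the constant in the exponent. The benefit extends to Gaussian mixtures (Theorems 6.1 and 6.2).

## 2. Related work

**Trajectory distillation.** Vanilla distillation [2], progressive distillation [3], consistency models [4] and BOOT [5] are cast as merge plans in [1]. That work uses one training time for all merges, and finds BOOT optimal for matching the teacher when $\lambda\le1$. Its sequel [6] bounds the propagation of approximation errors through composed flow maps. Both treat every deviation from the distillation target as a cost.

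**Discretization bias.** The errors of diffusion samplers on Gaussian data are computed in [7, 8]. Our expansion (6) of the teacher is of this known type. An undertrained BOOT stage acts like a shortened DDIM step, and shortening steps is the empirical remedy called epsilon scaling [9]. We know of no earlier characterization of when such corrections remove the bias for a whole spectrum.

**Improving on a teacher.** Self-distillation can lower the velocity risk of a regularized linear flow model [10], and extrapolated targets can offset finite training time [11]. Those results repair an imperfectly learned model. Here the denoiser is exact, and finite training supplies the correction.

**Approximation and interpolation.** Root-exponential rational approximation of $\sqrt\lambda$ goes back to Newman [12], with the sharp rate due to Stahl [13]. Building approximants from the trapezoidal rule is classical [14]. Our reduction of a Pick matrix to a small determinant follows a standard device of $H^\infty$ control [15], and the optimality argument in Theorem 5.2 follows Sarason's approach to interpolation [16].

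## 3. Background

### 3.1. The Gaussian teacher

Let $p_0=\mathcal N(0,\Lambda)$. The schedule satisfies $\alpha_t^2+\sigma_t^2=1$, with $\alpha_t$ decreasing from $\alpha_0=1$ to $\alpha_T=0$. In an eigendirection of variance $\lambda$, the DDIM step [17] with the exact denoiser multiplies by

$$A_t(\lambda)=\frac{\langle v_{t-1},v_t\rangle}{\|v_t\|^2},\qquad v_t=(\alpha_t\sqrt\lambda,\sigma_t),$$

as shown in [1]. The angles $\phi_t$ between $v_{t-1}$ and $v_t$ sum to $\pi/2$. Since $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$, every schedule satisfies

$$\mathcal T(\lambda):=\prod_{t=1}^TA_t=\sqrt\lambda\prod_{t=1}^T\cos\phi_t\le\sqrt\lambda\,e^{-\pi^2/(8T)}.\tag{1}$$

### 3.2. Merge plans with variable training times

Start from the list $A_1,\dots,A_T$. A merge takes consecutive entries $G_1,\dots,G_j$, where $G_j$ is the noisiest and has input time $t$. The student starts at $G_j$ and follows gradient flow for time $s$. By [1, Proposition 4.3], the entries are replaced by

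$$G_j\bigl(\gamma+(1-\gamma)G_1\cdots G_{j-1}\bigr),\qquad\gamma=e^{-2s(\alpha_t^2\lambda+\sigma_t^2)}.\tag{2}$$

A plan merges until one operator $S(\lambda)$ remains. Each merge has its own time $s\in[0,\infty]$, common to all coordinates. The error to the data is

$$W_2^2=\sum_\lambda\bigl(S(\lambda)-\sqrt\lambda\bigr)^2,$$

summed over the eigenvalues of $\Lambda$ with multiplicity.

Sequential consistency merges step $t$ with the operator covering $1,\dots,t-1$, for increasing $t$. Sequential BOOT absorbs steps $T-1,\dots,1$ into step $T$. Its weights do not depend on $\lambda$:

$$S=A_T\prod_{t=1}^{T-1}\bigl(\gamma_t+(1-\gamma_t)A_t\bigr),\qquad\gamma_t=e^{-2s_t}.\tag{3}$$

**Definition 3.1.** A family of plans is *exact* for $\Lambda$ if, for every sufficiently large $T$, some member with finite positive training times has $W_2=0$. It is *first-order limited* if there is $c>0$ such that $W_2\ge c/T$ for all large $T$, all members and all training times.

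### 3.3. Positive-real interpolation

A function is *positive real* if it is analytic with nonnegative real part on $\operatorname{Re}y>0$, and is real for $y>0$. We use two classical facts [18].

First, by the Herglotz representation, these are exactly the functions

$$P_\nu(y)=\int_{[0,\pi/2]}\frac{y\,\nu(d\theta)}{y^2\cos^2\theta+\sin^2\theta},$$

where $\nu$ is a finite nonnegative measure. We write $|\nu|$ for its mass.

Second, for distinct $y_1,\dots,y_r>0$, Pick's theorem gives

$$\mathcal K:=\bigl\{(P_\nu(y_i))_{i\le r}:\nu\ge0\bigr\}=\Bigl\{p\in\mathbb R^r:\Bigl[\frac{p_i+p_j}{y_i+y_j}\Bigr]_{i,j}\succeq0\Bigr\}.\tag{4}$$

An interpolant $P$ is made real on the positive axis by averaging it with $\overline{P(\bar y)}$.

## 4. First-order effects of undertraining

In Sections 4 and 5 we assume $\Lambda\succ0$ and use the cosine schedule of [1]:

$$\alpha_t=\cos\theta_t,\qquad\sigma_t=\sin\theta_t,\qquad\theta_t=th,\qquad h=\frac{\pi}{2T}.$$

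The distinct eigenvalues are $\lambda_1<\dots<\lambda_r$. We write $y=\sqrt\lambda$, $y_i=\sqrt{\lambda_i}$ and $a_t=-\log A_t$. Constants may depend on the spectrum.

**Lemma 4.1 (Merging as random deletion).** *Toss an independent coin for each merge, with success probability equal to its weight $\gamma$. On success, delete all teacher steps covered by $G_1,\dots,G_{j-1}$. If $D\subseteq\{1,\dots,T-1\}$ is the set of deleted steps, then*

$$S=\mathbb E\prod_{t\notin D}A_t=\mathcal T\cdot\mathbb E\exp\sum_{t\in D}a_t.$$

*Proof.* The operators in (2) depend on disjoint sets of coins. Condition on the coin of the last merge and use induction. ∎

**Lemma 4.2 (Expansions).** *Put*

$$k_\lambda(\theta)=\frac{(1-\lambda)\sin\theta\cos\theta}{\lambda\cos^2\theta+\sin^2\theta},\qquad\ell(\lambda)=\frac\pi8\,\frac{1+\lambda}{\sqrt\lambda}.$$

*Then, uniformly in $t$,*

$$A_t=\cos h-k_\lambda(\theta_t)\sin h,\qquad a_t=hk_\lambda(\theta_t)+O(h^2),\tag{5}$$

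*and*

$$\log(\sqrt\lambda/\mathcal T)=h\,\ell(\lambda)+O(h^2).\tag{6}$$

*For BOOT, let $\nu_T=\frac8\pi\sum_t\gamma_t\sin\theta_t\cos\theta_t\,\delta_{\theta_t}$. Uniformly in the training times,*

$$\log\frac{S(\lambda)}{y}=\frac{\pi h}{8y}\bigl[(1-y^2)P_{\nu_T}(y)-(1+y^2)\bigr]+O\bigl((1+|\nu_T|)h^{3/2}\bigr).\tag{7}$$

*Proof.* The curve $v(\theta)=(y\cos\theta,\sin\theta)$ satisfies $v(\theta-h)=v(\theta)\cos h-v'(\theta)\sin h$. This gives (5).

Its polar angle has derivative $y/\|v\|^2$. By (1), the left side of (6) equals

$$\frac h2\int_0^{\pi/2}\frac{\lambda\,d\theta}{(\lambda\cos^2\theta+\sin^2\theta)^2}+O(h^2)=h\,\ell(\lambda)+O(h^2).$$

By (3) and (5),

$$\log(S/\mathcal T)=\sum_t\log\bigl(1+\gamma_t(e^{a_t}-1)\bigr)=h\sum_t\gamma_tk_\lambda(\theta_t)+O\Bigl(h^2\sum_t\gamma_t\Bigr).$$

Only $O(h^{-1/2})$ indices have $\sin\theta_t\cos\theta_t\le\sqrt h$. The remaining weights sum to $O(|\nu_T|h^{-1/2})$. Subtracting (6) proves (7). ∎

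Let $f\ge0$ be continuous with compact support in $(0,\pi/2)$. For large $T$, the weights

$$\gamma_t=\frac{\pi h\,f(\theta_t)}{8\sin\theta_t\cos\theta_t}\tag{8}$$

lie in $[0,1]$, and $\nu_T\to f\,d\theta$ weakly. By a diagonal argument, every finite $\nu\ge0$ is the limit of some sequence $\nu_T$.

**Lemma 4.3 (From first-order cancellation to exactness).** *Let $\lambda_r<1$. Suppose the training times depend continuously on a parameter $p$ in a closed ball about $p^*\in\mathbb R^r$. If*

$$h^{-1}\log\bigl(S(\lambda_i)/y_i\bigr)\to c_i(p_i-p_i^*)$$

*uniformly for each $i$, with $c_i\ne0$, then these plans are exact.*

*Proof.* Clip all times to $[T^{-3},T]$. Each coin probability changes by $O(T^{-3})$, and the products in Lemma 4.1 lie in $[0,1]$. Thus $S$ changes by $O(T^{-2})$, which preserves the limit.

For large $T$, the continuous map with coordinates $p_i-(c_ih)^{-1}\log(S(\lambda_i)/y_i)$ sends the ball into itself. At a Brouwer fixed point, $S(\lambda_i)=y_i$ for all $i$. ∎

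## 5. Phase transitions for exact distillation

### 5.1. The phase boundary for sequential BOOT

By (7), cancellation asks a positive-real function to agree at the points $y_i$ with

$$Z(y)=\frac{1+y^2}{1-y^2}.$$

The function $Z$ is not itself positive real, since it has a pole at $y=1$. The next theorem determines where the two can nevertheless agree.

**Theorem 5.1 (Exact phase boundary).** *Let $\lambda_r<1$, and put*

$$U=\sum_{i=1}^r\arctan y_i,\qquad V=\sum_{i=1}^r\operatorname{artanh}y_i,\qquad\Xi=U+\arctan\tanh V.$$

*Sequential BOOT is exact if $\Xi<\pi/2$. It is first-order limited if $\Xi>\pi/2$.*

*Proof.* Let $p^*=(Z(y_i))_i$. Its matrix in (4) is congruent, through a positive diagonal matrix, to

$$\Pi=\Bigl[\frac{1-y_i^2y_j^2}{y_i+y_j}\Bigr]_{i,j}.$$

*Step 1: if $\Pi\succ0$, then BOOT is exact.* In this case $p^*$ is interior to $\mathcal K$. The vectors arising from the densities in (8) form a dense convex subset of $\mathcal K$, which therefore contains its interior. Choose $r+1$ such densities whose vectors span a simplex with $p^*$ in its interior.

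For $p$ near $p^*$, use the corresponding convex combination of densities in (8). By (7), Lemma 4.3 applies with $c_i=\pi(1-y_i^2)/(8y_i)$.

*Step 2: if $\Pi$ has a negative eigenvalue, then BOOT is first-order limited.* Now $p^*$ has positive distance from the closed cone $\mathcal K$. For arbitrary training times, let $p=(P_{\nu_T}(y_i))_i\in\mathcal K$. Since $|\nu_T|\le Cp_1$, equation (7) gives, for large $T$,

$$\max_i\bigl|\log(S(\lambda_i)/y_i)\bigr|\ge ch\|p-p^*\|-Ch^{3/2}(1+\|p-p^*\|)\ge c'h.$$

Hence $W_2\ge c''/T$.

*Step 3: $\Pi$ is singular exactly when $1+\cos2U\cosh2V=0$.* Let $B(y)=\prod_i(y-y_i)/(y+y_i)$. Given $c\in\mathbb R^r$, put $F(y)=\sum_jc_j/(y+y_j)$, and let $L_1$ be the polynomial part of $y^2F$. Then $\deg L_1\le1$ and

$$\sum_jc_j\frac{1-y^2y_j^2}{y+y_j}=(1-y^4)F+y^2L_1.$$

The left side is $O(y)$ at infinity, and its only poles are simple ones among the points $-y_j$. So $\Pi c=0$ if and only if it equals $BL_2$ for a polynomial $L_2$ of degree at most one. A nonzero null vector thus gives a nonzero pair $(L_1,L_2)$ with

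$$y^2L_1(y)=B(y)L_2(y)\qquad\text{at }y=\pm1,\ \pm\mathrm i.\tag{9}$$

Conversely, given such a pair, define $F=(BL_2-y^2L_1)/(1-y^4)$. Its only poles are simple ones among the $-y_j$, and both $F$ and $y^2F-L_1$ vanish at infinity. Its residues therefore form a null vector. This vector is nonzero, since $F=0$ would force $L_1=L_2=0$.

We have $B(\pm1)=e^{\mp2V}$ and $B(\pm\mathrm i)=e^{\pm2\mathrm iU}$. Write $L_2=u+vy$ and eliminate $L_1$ from (9). This leaves

$$\begin{pmatrix}\cosh2V+\cos2U&-\sinh2V-\sin2U\\-\sinh2V+\sin2U&\cosh2V+\cos2U\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=0.$$

The determinant is $2(1+\cos2U\cosh2V)$, as claimed.

*Step 4: the first singularity.* With $\delta=\arctan\tanh V$,

$$1+\cos2U\cosh2V=2\cosh(2V)\cos(U+\delta)\cos(U-\delta).\tag{10}$$

Replace each $y_i$ by $\kappa y_i$, for $0<\kappa\le1$. Then $\Xi=U+\delta$ increases strictly from $0$ as $\kappa$ grows. By (10), the matrix is nonsingular while $\Xi<\pi/2$, and is singular when $\Xi=\pi/2$.

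The rescaled matrix is $\kappa^{-1}(H-\kappa^4EHE)$, where $H=[1/(y_i+y_j)]\succ0$ and $E=\operatorname{diag}(y_i^2)$. The least eigenvalue of $H-\kappa^4EHE$ starts positive and decreases strictly. It is therefore positive for $\Xi<\pi/2$ and negative for $\Xi>\pi/2$. ∎

For one variance, the criterion is $\lambda<1$. For two, it is $(y_1+y_2)^2+y_1^2y_2^2<1$. In general, $\sum_iy_i\le\pi/4$ suffices. By (8), the merges that supply the correction are trained for time $\frac12\log T+O(1)$.

### 5.2. Training times that do not depend on the data

The times above are tuned to the spectrum. To assess a fixed choice, define the limiting ratio of the student's error to the teacher's:

$$\mathcal R(\lambda)=\lim_{T\to\infty}\frac{\sqrt\lambda-S(\lambda)}{\sqrt\lambda-\mathcal T(\lambda)}.$$

Let $\omega=1.875\ldots$ be the least positive root of $\cos\omega\cosh\omega=-1$.

**Theorem 5.2 (Optimal data-independent gain).**

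*(a) BOOT with*

$$\gamma_t=\min\Bigl\{1,\ \tfrac h4\bigl(\cot\theta_t-\tan\theta_t+2e\tan\theta_t\cos(\cot\theta_t)\bigr)\Bigr\}$$

*has $\mathcal R(\lambda)=\frac{2\lambda}{1+\lambda}\,e^{1-1/\sqrt\lambda}$ for every $\lambda>0$.*

*(b) Some sequence of BOOT students has $\mathcal R(\lambda)=O(e^{-\omega/\sqrt\lambda})$ as $\lambda\to0$. No sequence achieves this with a constant larger than $\omega$.*

*Proof.* If $\nu_T\to\nu$ weakly, then (6) and (7) give

$$\mathcal R(y^2)=1-\frac{1-y^2}{1+y^2}P_\nu(y).\tag{11}$$

(a) The function

$$P(y)=\frac{1+y^2-2y^2e^{1-1/y}}{1-y^2}$$

is bounded and analytic on $\operatorname{Re}y>0$. With $u=\cot\theta$, its boundary values satisfy

$$\operatorname{Re}P(\mathrm i\tan\theta)=\sin^2\theta\,(u^2-1+2e\cos u).$$

The last factor is positive for $u\le1$ and for $1\le u\le\pi/2$. For $u\ge\pi/2$, the bound $\cos u\ge\pi/2-u$ shows that it is at least $e\pi-e^2-1>0$.

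By Poisson's formula, $P=P_\nu$, where $\nu$ has the bounded density $f=\frac2\pi\operatorname{Re}P(\mathrm i\tan\theta)$. The stated weights are (8) for this density. The cap affects $O(1)$ indices, each of mass $O(h)$. So $\nu_T\to\nu$, and (11) gives the formula.

(b) For a positive-real $P$, the function $\psi=(P-1)/(P+1)$ is analytic and bounded by $1$ on the right half-plane. Moreover,

$$y^2-\psi=\frac{2(Z-P)}{(Z+1)(P+1)}.$$

Thus, as $y\downarrow0$, the expression (11) is $O(e^{-c/y})$ if and only if $y^2-\psi(y)=O(e^{-c/y})$.

For existence, fix $Y<\omega/2$. Choose finite sets of distinct nodes with $\sum_iy_i=Y$ and $\max_iy_i\to0$. Then $U,V\to Y$, so (10) gives $\Xi<\pi/2$ eventually. By Step 4 above and (4), there is a function $\psi$ as above with $\psi(y_i)=y_i^2$.

On the right half-plane, $|y^2-\psi|\le|y|^2+1\le|1+y|^2$. Dividing out the zeros gives

$$|y^2-\psi(y)|\le|1+y|^2\,|B(y)|.$$

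Along our node sets, $B(y)\to e^{-2Y/y}$. Take locally uniform limits by Montel's theorem, and then let $Y\uparrow\omega/2$. The limit satisfies $|y^2-\psi(y)|\le(1+y)^2e^{-\omega/y}$ for $y>0$. It comes from some $P_\nu$, and $\nu$ is a limit of measures $\nu_T$.

For optimality, suppose $\mathcal R(y^2)=O(e^{-c/y})$. By (7) the masses $|\nu_T|$ are bounded, so a subsequence converges. We obtain $\psi$ with $y^2-\psi(y)=O(e^{-c/y})$.

Put $w=1/y$. The function $w^{-2}-\psi(1/w)$ is bounded on $\operatorname{Re}w\ge1$ and is $O(e^{-cw})$ on the real axis. By the Phragmén–Lindelöf principle in the two quadrants, its product with $e^{cw}$ is bounded on that half-plane.

Let $f\in L^2(0,c)$ have Laplace transform $\hat f$. By the Paley–Wiener theorem, the functions with transforms $w^{-2}\hat f$ and $\psi(1/w)\hat f$ agree on $(0,c)$. The first is the double primitive of $f$, and the second has $L^2$ norm at most $\|f\|$. Hence every smooth $u$ with $u(0)=u'(0)=0$ satisfies

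$$\|u\|_{L^2(0,c)}\le\|u''\|_{L^2(0,c)}.$$

Since $\cos\omega\cosh\omega=-1$, the cantilever equation $u''''=(\omega/c)^4u$ has a nonzero solution with $u(0)=u'(0)=u''(c)=u'''(c)=0$. Integration by parts gives $\|u''\|=(\omega/c)^2\|u\|$. Therefore $c\le\omega$. ∎

The explicit times in (a) improve every variance below one, at the expense of those above one. They reduce the leading error about tenfold at $\lambda=0.2$, and about 700-fold at $\lambda=0.04$.

### 5.3. A threshold for arbitrary merge plans

BOOT fails once a fixed band contains many distinct variances, because $\Xi$ grows with their number. Other plans have weights that depend on $\lambda$. Many nested merges can turn this dependence into a sharp cutoff, which lets us correct each variance separately.

**Theorem 5.3 (The threshold $\sqrt5-2$).**

*(a) Let $b<\sqrt5-2$. In any dimension, a combination of sequential consistency and BOOT is exact for every $\Lambda$ with spectrum in $[b/4,b]$.*

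*(b) The family of all plans is first-order limited if some variance exceeds $1$, or if two distinct standard deviations satisfy $(y+y')^2+(yy')^2>1$. In particular, this holds when two distinct variances are at least $\sqrt5-2$.*

*Proof.* (a) Put $q(\lambda)=\sqrt\lambda(1+\lambda)/(1-\lambda)$. Then

$$\ell(\lambda)=\frac{1-\lambda}{2\lambda}\cdot\frac\pi4q(\lambda),\qquad q'(\lambda)=\frac{1+4\lambda-\lambda^2}{2\sqrt\lambda(1-\lambda)^2}=\frac1{2y}+3y+5y^3+\cdots.$$

The inequality $q'(b)<q(b)/b$ is equivalent to $b^2+4b<1$, which holds. Also $q'(b/4)<q(b)/b$, because $(1-b/4)^2>1-b$. Since $q'$ is convex in $y$, we can choose $c_0$ with

$$\max_{[b/4,b]}q'<c_0<q(b)/b.$$

The numbers $p_i^*=\frac\pi4(q(\lambda_i)-c_0\lambda_i)$ are then positive and strictly decreasing in $i$. Let $p$ range over a small closed ball about $p^*$ on which this remains true.

Put $n=h^{-1/4}$ and $N=\lceil h^{-2/3}\rceil$. Choose $\lambda_i^+\in(\lambda_i,\lambda_{i+1})$, where $\lambda_{r+1}=\infty$. Define $r$ windows of steps, disjoint for large $T$, by the weights

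$$\chi_{it}=\Bigl(1-\frac{|t-\sqrt{p_i/h}|}{n}\Bigr)_+.$$

The plan has three parts.

1. Merge steps $1,\dots,N$ by sequential consistency. When $\chi_{it}>0$, give the merge with input time $t$ the training time defined by $e^{-2s}=(\chi_{it}/n)^{1/\lambda_i^+}$. Otherwise use $s=\infty$.
2. Merge steps $N+1,\dots,T$ by BOOT. Use $\gamma_t=1$ when $T-t\le\sqrt{\pi c_0/(4h)}$, and $\gamma_t=0$ otherwise.
3. Merge the two resulting operators with $s=\infty$.

These times depend continuously on $p$. Apply Lemma 4.1 at variance $\lambda_j$. In part 1, a success at input time $t$ deletes $\{1,\dots,t-1\}$.

Within the windows, $\alpha_t^2\lambda_j+\sigma_t^2=\lambda_j+O(h)$. The success probabilities in window $i$ therefore sum to $\Theta(n^{1-\lambda_j/\lambda_i^+})$. This tends to $0$ for the noisier windows $i<j$, and to infinity for $i=j$. So with probability $1-o(1)$, part 1 deletes an initial segment of $\sqrt{p_j/h}+O(n)$ steps.

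For $t=O(h^{-1/2})$, equation (5) gives

$$a_t=h^2t\,\frac{1-\lambda}{\lambda}+O(h^2),\qquad a_{T-t}=h^2t(1-\lambda)+O(h^2).$$

In particular, $\sum_{t\in D}a_t=O(h)$ for every possible outcome. It follows that, uniformly in $p$,

$$\log\frac{S(\lambda_j)}{\mathcal T(\lambda_j)}=h\,\frac{1-\lambda_j}{2\lambda_j}\Bigl(p_j+\frac\pi4c_0\lambda_j\Bigr)+o(h).$$

Subtract (6) and apply Lemma 4.3.

(b) First let $\lambda>1$. By (5), only $O(1)$ of the $a_t$ are positive, and these are $O(h^2)$. Lemma 4.1 gives $S\le\mathcal T(1+O(h^2))$ for every plan, and (6) proves the claim.

Now let $\lambda<\lambda'\le1$. Put $\rho=(1-\lambda')/(1-\lambda)\in[0,1)$ and $\Gamma=S/\mathcal T-1$. Since $k_{\lambda'}\le\rho k_\lambda$,

$$0\le a_t(\lambda')\le\rho\,a_t(\lambda)+Ch^2.$$

Every weight in (2) is nonincreasing in the variance. We can therefore couple the coins so that the steps deleted at $\lambda'$ lie in the set $D$ deleted at $\lambda$.

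Let $X=\sum_{t\in D}a_t(\lambda)$, which lies in $[0,-\log\mathcal T(\lambda)]$ and so is bounded. Using $e^{\rho X}-1\le\rho(e^X-1)$, we obtain

$$\Gamma(\lambda')\le\rho\,\Gamma(\lambda)+Ch^2\,\mathbb E|D|.$$

By (5), $a_t(\lambda)\ge1-A_t(\lambda)\ge ch^2\min(t,T-t)$. Hence $X\ge c'h^2|D|^2$. Since $\mathbb EX\le\Gamma(\lambda)$, this gives

$$\Gamma(\lambda')\le\rho\,\Gamma(\lambda)+Ch\sqrt{\Gamma(\lambda)}.$$

Suppose $W_2=o(h)$ along some sequence of plans with $T\to\infty$. By (6), $\Gamma/h\to\ell$ at both variances, so $\ell(\lambda')\le\rho\,\ell(\lambda)$. Clearing denominators yields

$$0\le(1+y^2)y'(1-y'^2)-(1+y'^2)y(1-y^2)=(y'-y)\bigl[1-(y+y')^2-(yy')^2\bigr].$$

This contradicts the hypothesis. ∎

For two variances, the obstruction in (b) coincides with the boundary in Theorem 5.1, so no plan can move that boundary. For many variances, part (a) shows that BOOT need not be the best plan for matching the data, even though all variances are below one.

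## 6. Root-exponential accuracy in the variance-exploding scaling

The obstructions above depend on how intermediate states are scaled, because the scaling determines the student's initialization. We now store states as $z_t/\alpha_t$ for $t<T$, as in the VE convention [19].

Put $\tau_t=\sigma_t/\alpha_t$. The first step becomes multiplication by $\tau_{T-1}$, and the others become

$$\bar A_t=\frac{\lambda+\tau_t\tau_{t-1}}{\lambda+\tau_t^2}.$$

The teacher's output is unchanged, so (1) still holds. The input to BOOT is still standard Gaussian, and the same gradient flow gives

$$S(\lambda)=\tau_{T-1}\prod_{t=1}^{T-1}\frac{\lambda+\zeta_t^2}{\lambda+\tau_t^2},\qquad\zeta_t^2=\gamma_t\tau_t^2+(1-\gamma_t)\tau_t\tau_{t-1}.\tag{12}$$

The schedule fixes the poles of this rational function, and the training times move its zeros.

### 6.1. Gaussian data

For $T\ge2$, set

$$n=T-1,\qquad\eta=\pi\sqrt{\frac3{2n}},\qquad\varepsilon=e^{-\pi^2/\eta}=e^{-\pi\sqrt{2n/3}},\qquad M=\varepsilon^{-1/2}.$$

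For $0\le j<n$, choose

$$\tau_{n-j}=M\operatorname{sech}(j\eta),\qquad\zeta_{n-j}=M\operatorname{sech}\bigl((j+\tfrac12)\eta\bigr).\tag{13}$$

Since $\operatorname{sech}$ is strictly log-concave and $\tau_0=0$, we have $\tau_t\tau_{t-1}<\zeta_t^2<\tau_t^2$. So (13) corresponds to finite positive training times.

**Theorem 6.1 (A root-exponentially accurate student).** *With the choice (13),*

$$\sup_{0\le\lambda\le1}\bigl|S(\lambda)-\sqrt\lambda\bigr|\le9\,e^{-\pi\sqrt{2(T-1)/3}}.$$

*For every schedule and all BOOT training times, this supremum is at least $(8-o(1))e^{-\pi\sqrt{2T}}$.*

*Proof.* For $\lambda>0$, define $\beta$ by $\sinh\beta=M/\sqrt\lambda$, and let

$$g(v)=\log\Bigl(1+\frac{M^2\operatorname{sech}^2v}{\lambda}\Bigr)=\log\frac{\cosh(v+\beta)\cosh(v-\beta)}{\cosh^2v}.$$

Then

$$\log S=\log M+\sum_{j=0}^{n-1}\bigl[g((j+\tfrac12)\eta)-g(j\eta)\bigr].$$

We have $g''(v)=\operatorname{sech}^2(v+\beta)+\operatorname{sech}^2(v-\beta)-2\operatorname{sech}^2v$. The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$, so

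$$\hat g(\xi)=\frac{2\pi(1-\cos\beta\xi)}{\xi\sinh(\pi\xi/2)}.$$

Since $g$ is even, Poisson summation gives

$$\sum_{j\ge0}\bigl[g((j+\tfrac12)\eta)-g(j\eta)\bigr]=-\frac{g(0)}2-E_1,\qquad E_1=\sum_{m=1,3,5,\dots}\frac{2(1-\cos(2\pi m\beta/\eta))}{m\sinh(\pi^2m/\eta)}.$$

Because $\varepsilon<0.08$, we have $0\le E_1\le8.5\,\varepsilon$.

The function $g$ decreases on $[0,\infty)$, so the terms with $j\ge n$ sum to $-E_2$ with $0\le E_2\le g(n\eta)$. Also $M\operatorname{sech}(n\eta)\le2Me^{-n\eta}=2\varepsilon$. Therefore

$$\log\frac{S}{\sqrt\lambda}=-\frac12\log(1+\lambda\varepsilon)-E_1+E_2,\qquad0\le E_2\le\log\Bigl(1+\frac{4\varepsilon^2}\lambda\Bigr).\tag{14}$$

For $\lambda\le1$, this gives

$$(1-9\varepsilon)\sqrt\lambda\le S\le\sqrt\lambda+4\varepsilon^2/\sqrt\lambda,$$

which proves the upper bound when $\sqrt\lambda\ge2\varepsilon$. For smaller $\lambda$, we have $0<S\le4\varepsilon$, because $S$ is increasing.

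For the lower bound, $S(x^2)$ is a rational function of degree at most $2T$ in $x$. Stahl [13] proved that the best uniform error for $|x|$ on $[-1,1]$ at degree $N$ is $(8+o(1))e^{-\pi\sqrt N}$. ∎

At $T=32$, the student's error per coordinate is below $6\times10^{-6}$ for every $\Lambda\preceq I$. By (1), every 32-step teacher has error above $0.037$ at $\lambda=1$. Informally, the nearly geometric schedule shrinks all variances by almost the same factor, and the undertrained high-noise merges restore it.

### 6.2. Gaussian mixtures

To isolate optimization error, we let the student be an unrestricted map trained by gradient flow in $L^2(\mathcal N(0,I))$. Each BOOT stage again returns $\gamma_t$ times its initialization plus $1-\gamma_t$ times its target.

**Theorem 6.2 (Separation in the dimension).** *Let $p_0=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Lambda)$ on $\mathbb R^d$, with $\|\mu_k\|\le R$ and $aI\preceq\Lambda\preceq I$ for some $a>0$. There is $C=C(K,R,a)$ such that the student given by (13) satisfies*

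$$W_2\le9\sqrt d\,e^{-\pi\sqrt{2(T-1)/3}}+C/\sqrt T.$$

*For every schedule, the teacher satisfies $W_2\ge\sqrt{ad}\,(1-e^{-\pi^2/(8T)})-C$.*

*Proof.* Write $u=\tau^2$ and $Q(u)=(\Lambda+uI)^{-1/2}$. Given a state $x$, let $m$ be the posterior average of the $\mu_k$. It is a softmax average with logits

$$\log\pi_k+\mu_k^\top Q^2x-\tfrac12\mu_k^\top Q^2\mu_k.$$

The first teacher step is $z\mapsto\tau_{T-1}z+\bar\mu$, where $\bar\mu=\sum_k\pi_k\mu_k$. Each later step is $x\mapsto\bar A_tx+(I-\bar A_t)m$, with $\bar A_t$ evaluated at $\Lambda$.

*The teacher.* Its output is $\mathcal T(\Lambda)z+\sum_tJ_t(\Lambda)m_t$, with $\|m_t\|\le R$. Here $J_t=(1-\bar A_t)\prod_{i<t}\bar A_i$, with the convention $\bar A_T=0$. On $[a,1]$ we have $0\le J_t(\lambda)\le J_t(1)/a$, and $\sum_tJ_t(1)=1$.

The output is therefore within $R/a$ of $\mathcal T(\Lambda)z$. Also $p_0$ is within $R$ of $\mathcal N(0,\Lambda)$ in $W_2$. The lower bound follows from (1).

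*The exact flow.* The probability flow [19] is $dx/du=\frac12Q^2(x-m)$. In the variable $w=Qx$ it reads

$$w'=Q'm,\qquad w(\infty)=z\sim\mathcal N(0,I),$$

and $\Lambda^{1/2}w(0)$ has law $p_0$. Write $m(u)$ for the value of $m$ along this path.

Put $\kappa(u)=(a+u)^{-1/2}$. Since $\|Q'\|\le|\kappa'|$, we have $\|w(u)-z\|\le R\kappa(u)$. Hence $\|b^\top w(u)\|_{L^2}\le C\|b\|$ for every fixed vector $b$. Applying this to the $K$ logits gives

$$\|m(u)-m(\tilde u)\|_{L^2}\le C|\kappa(u)-\kappa(\tilde u)|.\tag{15}$$

*The student.* For $0\le j\le n$, put $u_j=\tau_{n-j}^2$ and $Q_j=Q(u_j)$. Let $S_j$ be $M$ times the product of the $j$ noisiest factors in (12), evaluated at $\Lambda$. Write the student's output after $j$ merges as $S_jw_j$, and let $m_j$ be the posterior average at that state. With $\Delta$ denoting the forward difference in $j$,

$$w_0=z+\bar\mu/M,\qquad\Delta w_j=\Delta(S_j^{-1})\,m_j.$$

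For $j<n$, in an eigendirection of variance $\lambda$,

$$\log(Q_jS_j)=-\tfrac12\log(1+\lambda\varepsilon)+\sum_{i<j}\bigl[g((i+\tfrac12)\eta)-\tfrac12g(i\eta)-\tfrac12g((i+1)\eta)\bigr].$$

The sum has absolute value at most $\frac\eta4\int|g''|\le2\eta$. Together with (14) for $j=n$, this shows that

$$\|Q_jS_j-I\|+\|S_j^{-1}-Q_j\|\le C\eta.\tag{16}$$

Let $e_j=\|w_j-w(u_j)\|_{L^2}$. Comparing logits and using (16) gives $\|m_j-m(u_j)\|_{L^2}\le C(e_j+\eta)$. Now decompose

$$\begin{aligned}w_l-w(u_l)={}&\bigl(w_0-w(u_0)\bigr)+\sum_{j<l}\Delta(S_j^{-1})\bigl(m_j-m(u_j)\bigr)\\&+\sum_{j<l}\Delta(S_j^{-1}-Q_j)\,m(u_j)+\sum_{j<l}\int_{u_j}^{u_{j+1}}Q'(u)\bigl(m(u_j)-m(u)\bigr)\,du.\end{aligned}$$

In $L^2$, the first term is at most $2R/M=O(\eta)$. The third is $O(\eta)$ by summation by parts, (15) and (16). The fourth is $O(\eta)$ by (15), since the increments of $\kappa(u_j)$ are $O(\eta)$ and have bounded sum.

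As a function of $\lambda$, each $\Delta(S_j^{-1})$ is positive and decreasing. Thus $\sum_j\|\Delta(S_j^{-1})\|\le1/S(a)\le C$. The discrete Grönwall inequality gives $e_n\le C\eta$. Finally, Theorem 6.1 yields

$$\|S_nw_n-\Lambda^{1/2}w(0)\|_{L^2}\le9\varepsilon\sqrt d+C\eta.\qquad∎$$

For fixed $K$, $R$, $a$ and target accuracy, the student therefore needs $O(\log^2d)$ teacher steps. The teacher itself needs $\Omega(\sqrt d)$.

## 7. Conclusion

Finite training time can remove the discretization bias of a diffusion teacher. In the model of [1] with the cosine schedule, a closed-form boundary decides when BOOT can do so exactly. More general plans succeed on bands of variances below $\sqrt5-2$. In the VE scaling, data-independent training times turn a first-order teacher into a root-exponentially accurate student on Gaussian data.

These results concern population gradient flow with an exact denoiser. Those of Section 5 are asymptotic in $T$, and the construction in Theorem 5.3(a) can require very large $T$ when variances are close. We have not settled the boundary case $\Xi=\pi/2$, or the full region of exactness for arbitrary plans with three or more variances. Whether the cancellation survives the training dynamics of a neural network also remains open.
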